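# On Certifying Markov Loss Distributions by Multivariate Transition Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bivariate transition rates make second moments of insurance liabilities accessible without a Markov assumption. We ask what their analogues of order $k$ reveal about the whole loss distribution. Suppose that an arbitrary state process has the same $k$-variate transition probabilities as a Markov model with $d$ states. We prove that, for every contract made of sojourn and transition payments, the two loss distribution functions differ by at most $C_d/\sqrt k$, with a sharper bound in the tail. The constant does not depend on the transition rates, the payments, the horizon or the number of jumps. The result therefore holds in continuous time, without mixing or moment conditions. The order $1/\sqrt k$ is optimal, and no bound tending to zero holds uniformly over finite mixtures of Markov models.

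## 1. Introduction

Univariate transition rates determine occupation probabilities and expected payments whether or not the state process is Markov, see Datta & Satten [7] and Christiansen [6]. They say nothing about dependence over time. Bathke & Christiansen [3] therefore introduced bivariate rates, which yield second moments, and pointed to higher orders as a next step. Bathke [2] constructed estimators from censored data and proposed to use them for assessing the Markov assumptions of actuarial practice.

Such an assessment is ultimately about tail probabilities of the liability. Tables of order $k$ supply $k$ moments, but these need not exist, and in general they do not pin down a distribution function. So suppose that a Markov model reproduces the true tables up to order $k$. How wrong can its loss distribution still be?

We determine the order of this error for finite state spaces and contracts made of sojourn and transition payments. If the model gives a loss exceeding $x$ the probability $\alpha$, then the true probability differs from $\alpha$ by at most
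$$C_d\Big(\alpha\sqrt{\log(e/\alpha)/k}+\exp(-k^{1/6})\Big).$$
Nothing is assumed about the true process beyond its tables. At every fixed level $\alpha\le1/2$, the first term has the optimal order as $k\to\infty$. Our constant $C_d$ is large, so the theorem is not a numerical guarantee at $k=2$.

The closest earlier results come from theoretical computer science and concern independent coordinates. Following work of Benjamini, Gurel-Gurevich & Peled [5] on unweighted sums, Diakonikolas et al. [8] showed that $k$-wise independence of fair bits determines the distribution function of every weighted sum up to $\varepsilon$ once $k\ge C\varepsilon^{-2}\log^2(1/\varepsilon)$. Gopalan et al. [11] treated other product distributions; for discrete coordinates their order depends on the smallest atom. For independent bits our theorem gives $k=O(\varepsilon^{-2})$. Its main point, however, is that this order suffices for every inhomogeneous chain with a given number of states, with no dependence at all on the number of steps. Any such dependence would make the statement void in continuous time. We also need none of the ellipticity that underlies the fine theory of additive functionals in Dolgopyat & Sarig [10].

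Several ingredients are borrowed. Conditioning on a few large contributions is the strategy of [8], and band-limited smoothing followed by Taylor expansion is used by Diakonikolas, Kane & Nelson [9]. Our anti-concentration bound is a tail version of the Kolmogorov–Rogozin inequality [14], obtained from Bernoulli decompositions [1] and the level-one inequality [13]. Time-dependent barriers for martingales with boundedly many values are due to Sonin, see [15], and constant barriers do not suffice [12]. We prove the pathwise version that we need. The new element is a decomposition of the path space in $d$ rounds, each of which removes one state from the unresolved part of the path.

Sections 2 to 4 set up the model. Section 5 contains the main result, Theorem 5.1. Section 6 derives actuarial consequences, and Section 7 gives examples on sharpness. Three auxiliary lemmas are proved in the Appendix.

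## 2. Multi-state modelling framework

Let $Z=(Z(t))_{s\le t\le T}$ be a càdlàg process on a state space $\mathcal Z$ with $d$ elements. All probabilities may be read as conditional on a landmark at time $s$. Put $I_i(t)=1_{\{Z(t)=i\}}$, and let $N_{ij}(t)$ count the jumps from $i$ to $j$ in $(s,t]$.

A *canonical liability* is the present value of a cash flow with a one-dimensional canonical representation,
$$X=\sum_i\int_{(s,T]}I_i(u^-)\,B_i(\mathrm du)+\sum_{i\ne j}\int_{(s,T]}b_{ij}(u)\,N_{ij}(\mathrm du).\tag{2.1}$$
Here the $B_i$ are finite signed measures and the $b_{ij}$ are measurable real functions. Discounting is absorbed into them. For a second càdlàg process $Z'$ on $\mathcal Z$, we write $X'$ for the liability of the same contract.

## 3. Notation

We put
$$\gamma(\alpha)=\alpha\sqrt{\log(e/\alpha)},\qquad \gamma(0)=0,\qquad w(y)=e^{-\sqrt{|y|}}.$$
On $[0,1]$ the function $\gamma$ is increasing, concave and at most $1$. Constants $C,c>0$ depend only on $d$ unless stated otherwise, and $0/0=0$.

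The proofs take place in discrete time. A *chain* consists of layers $0,\dots,n$ with at most $d$ nodes each, edges $e=(e^-,e^+)$ between consecutive layers, and a Markov law $\mathbb P$ on paths. Layers $0$ and $n$ have one node each. Nodes and edges of probability zero are deleted, so every path has positive probability. We identify a path $\omega$ with its set of edges and write $\omega_t$ for its node in layer $t$. The law of the continuation from a node $v$ is $\mathbb P_v$.

An *additive functional* has the form $X=\sum_{e\in\omega}f(e)$, and $X_{a,b}$ is its part between layers $a$ and $b$. For an edge set $S$ let $N_S=\#(\omega\cap S)$. Conditioning on $\{H\subset\omega\}$ or on $\{N_S=0\}$ gives a chain again. Functionals defined on a conditioned chain are extended by zero weights.

## 4. Multivariate transition probabilities

**Definition 4.1.** The processes $Z$ and $Z'$ *agree to order $k$* if they have the same $k$-variate transition probabilities
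$$\boldsymbol P_{\boldsymbol i}(\boldsymbol t)=\mathbb E[I_{i_1}(t_1)\cdots I_{i_k}(t_k)],\qquad \boldsymbol i\in\mathcal Z^k,\ \boldsymbol t\in[s,T]^k.$$

Let the initial state be given. For $k=2$, finite univariate and bivariate transition rates determine these probabilities, see [3, Theorem 4.1]. For general $k$, the identity $I_i(t)=I_i(s)+\sum_{j\neq i}(N_{ji}(t)-N_{ij}(t))$ shows that they are determined by the mixed moments of the counting processes up to order $k$, when these are finite. We work with the probabilities because they exist without integrability conditions.

## 5. Determination of the loss distribution

**Theorem 5.1.** *For every $d$ there is a constant $C_d$ with the following property. Let $Z$ be a Markov process with $d$ states, and let $Z'$ agree with $Z$ to order $k\geq1$. Then, for every canonical liability and every $x\in\mathbb R$, with $\alpha=\mathbb P(X>x)$,*
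$$|\mathbb P(X'>x)-\alpha|\le\varepsilon_k(\alpha):=C_d\Big(\frac{\gamma(\alpha)}{\sqrt k}+\exp(-k^{1/6})\Big).\tag{5.1}$$
*In particular, $\sup_x|\mathbb P(X'\le x)-\mathbb P(X\le x)|\le C/\sqrt k$.*

We first state three lemmas and collect all proofs afterwards. The lemmas concern a chain with an additive functional $X=\sum_{e\in\omega}f(e)$. Throughout, $K$ is an integer exceeding a suitable absolute constant.

**Definition 5.2.** Fix an edge set $S$ and $\lambda\ge0$. An interval $[a,b]$ is *$\lambda$-tight* if there are a node $z$ in layer $a$ and a function $g$ on layer $b$ such that
$$\mathbb P_z\big(\omega\text{ meets }S\text{ in }[a,b],\ \text{ or }\ |X_{a,b}-g(\omega_b)|>\lambda\big)\le\tfrac18.$$

Tightness refers to a single starting node. Nevertheless, it gives control from all of them.

**Lemma 5.3.** *There is $c_0\in(0,1]$, depending only on $d$, such that the following holds. On every $\lambda$-tight interval $[a,b]$ there are a red–blue colouring of the nodes, an edge set $E$ and an additive functional $M$, with $M=0$ if $\lambda=0$, such that:*

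1. *Layer $b$ is red. Every earlier layer contains a red node with an outgoing edge not in $S$.*
2. *A stretch of path without edges in $E$ has a single colour. If it is blue, $M$ vanishes on it. If it is red, the value of $X-M$ on it depends only on its end nodes.*
3. *$\mathbb E_v\exp\big(c_0(N_E+|M|/\lambda)\big)\le e$ for every node $v$ in layer $a$.*

Many intervals that are not tight force $X$ to be spread out.

**Lemma 5.4.** *Let $\lambda>0$ and $\Omega=\{N_S=0\}$. Suppose that there are $m$ intervals with disjoint interiors, none of them $\lambda$-tight, and that $\mathbb P(\Omega)\ge e^{2K-m/16}$. Then $\lambda<\sum_e|f(e)|$, and for all $x\in\mathbb R$ and $\rho\ge1$,*
$$\mathbb E\Big[w\Big(\frac{X-x}{\rho\lambda}\Big)\,\Big|\,\Omega\Big]\le C_\rho\Big(\frac{\gamma(\mathbb P(X>x\mid\Omega))}{\sqrt K}+e^{-c_\rho K^{1/5}}\Big).$$

Together, the two lemmas give the central decomposition.

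**Lemma 5.5.** *There are $A<\infty$ and $c_*\in(0,1]$, depending only on $d$, such that for every $K$ there is a finite family of disjoint events*
$$\Omega_h=\{H_h\subset\omega,\ N_{S_h}=0\},$$
*with numbers $a_h\in\mathbb R$, $\ell_h\ge0$ and additive functionals $V_h$, such that:*

1. *$X=a_h+\ell_hV_h$ on $\Omega_h$.*
2. *$\mathbb P(\bigcup_h\Omega_h)\ge1-2de^{-K}$.*
3. *$\#H_h\le AK$ and $\sum_h\mathbb E\big[1_{\{H_h\subset\omega\}}e^{c_*(N_{S_h}+|V_h|)}\big]\le e^{AK}$.*
4. *For all $x\in\mathbb R$ and $\rho\ge1$,*
$$\sum_{h:\ell_h>0}\mathbb E\Big[1_{\Omega_h}w\Big(\frac{X-x}{\rho\ell_h}\Big)\Big]\le d\,C_\rho\Big(\frac{\gamma(\mathbb P(X>x))}{\sqrt K}+e^{-c_\rho K^{1/5}}\Big).$$

**Remark 5.6.** Property 3 controls $V_h$ on all paths containing $H_h$, including those outside $\Omega_h$. This is essential: the event $\{H_h\subset\omega\}$ involves few time points, whereas $\Omega_h$ may involve all of them.

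*Proof of Lemma 5.3.* For a node $v$ in layer $t\in[a,b]$ put $R_t=X_{t,b}-g(\omega_b)$ and
$$U(v)=\min_{\mu\in\mathbb R}\ \mathbb P_v\big(\omega\text{ meets }S\text{ in }[t,b],\ \text{ or }\ |R_t-\mu|>\lambda\big).$$
Let $\mu(v)$ be a minimiser. Conditioning on the next edge shows that $U(\omega_t)$ is a supermartingale. Moreover, $U(z)\le1/8$, and $U=0$ on layer $b$.

Apply Lemma A.1 to the values of $U$ in each layer and to the interval $(1/8,1/4)$. This gives thresholds $y_t$. Colour a node $v$ of layer $t$ red if $U(v)<y_t$, and blue otherwise. By the supermartingale property, every layer has a node with $U\le1/8$. This node is red. Before layer $b$ it has an outgoing edge outside $S$, since otherwise $U=1$. This proves property 1.

Put $\Delta(e)=f(e)+\mu(e^+)-\mu(e^-)$. Let $E$ consist of the edges that change colour and the red–red edges with $|\Delta(e)|>4\lambda$. Let $M$ have weight $\Delta(e)$ on the other red–red edges and weight zero elsewhere. Property 2 follows by telescoping.

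For property 3, start at any node of the interval and put $\eta=(8\cdot3^d(d+1)!)^{-1}$. Consider the successive stopping times at which $U$ has moved by at least $\eta/2$ since the previous one. As $1-U$ is a submartingale with values in $[0,1]$, its squared increments between these times have expected sum at most $1$. Every interval over which $U$ changes by at least $\eta$ contains such a time after its left end. Hence $\mathbb E\operatorname{osc}_\eta(U)\le4/\eta^2$, in the notation of the Appendix. By Lemma A.1, the probability of more than $L:=24(d+1)/\eta^2$ colour changes is at most $1/6$.

Next, let $v_0$ be the first red node visited. Stop at the first later red node at which the sum of $\Delta$ since $v_0$ exceeds $2\lambda$ in absolute value. From there, the remaining sum $R$ lies within $\lambda$ of its centre $\mu$ with probability at least $3/4$. If it does, the remaining sum from $v_0$ misses $\mu(v_0)$ by more than $\lambda$, which has probability at most $1/4$. So the stop occurs with probability at most $1/3$.

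With probability at least $1/2$ neither exceptional event occurs. In that case the sum of $\Delta$ between any two red nodes on the path is at most $4\lambda$ in absolute value. Consequently $N_E\le L$, and all partial sums of $M$ are bounded by $4\lambda(L+1)$.

Restart this argument whenever one of these two bounds is first exceeded. Each run contributes at most $5(L+2)$ to $N_E+|M|/\lambda$. The number $G$ of runs satisfies $\mathbb P(G>i)\le2^{-i}$, so $\mathbb Ee^{G/4}\le e$. Take $c_0=1/(20(L+2))$. ∎

*Proof of Lemma 5.4.* Let $X_i$ be the part of $X$ on the $i$-th interval, and let $O_i$ be the event that $S$ is avoided there. Define a function of the two end nodes of that interval by
$$\sigma_i=1-\max_y\mathbb P(|X_i-y|\le\lambda\mid O_i,\text{ end nodes}),$$
with $\sigma_i=0$ if the condition is impossible. Given a starting node $z$, use the maximising $y$ as the function $g$ in Definition 5.2. Since the interval is not tight, $\mathbb E_z[1_{O_i}(1-\sigma_i)]\le7/8$. The inequality $e^{-\sigma}\le1-\sigma/2$ on $[0,1]$ gives $\mathbb E_z[1_{O_i}e^{-\sigma_i}]\le15/16$ for every $z$. By the Markov property,
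$$\mathbb P\Big(\sum_i\sigma_i<K\,\Big|\,\Omega\Big)\le\frac{e^K(15/16)^m}{\mathbb P(\Omega)}\le e^{-K}.\tag{5.2}$$
If $\lambda\ge\sum_e|f(e)|$, all $\sigma_i$ vanish, which contradicts (5.2).

Condition on $\Omega$ and on end nodes with $\sum_i\sigma_i\ge K$. Then the $X_i$ and the remainder $X-\sum_iX_i$ are independent. Let $q_i$ be the quantile function of $X_i$. Generate $X_i$ as $q_i(u_i)$ or $q_i(1-u_i)$ according as a fair sign $\epsilon_i$ is $-1$ or $+1$, where $u_i$ is uniform on $(0,1/2)$ and all these variables are independent.

The interval $[q_i(u),q_i(1-u)]$ has mass at least $1-2u$. It is therefore longer than $\lambda$ when $u<\sigma_i/2$. Let $r$ be the number of indices with $u_i<\sigma_i/2$. Its mean is at least $K$, so $\mathbb P(r<K/2)\le e^{-K/8}$ by Chernoff's bound.

Fix everything except these $r$ signs, and put
$$\mathcal A=\{X>y-\lambda\},\qquad\mathcal D=\{y-\lambda<X\le y\}.$$
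The event $\mathcal A$ is increasing in the signs. Hence $\mathbb E[\epsilon_i1_{\mathcal A}]$ is the probability that $\mathcal A$ holds and is destroyed by switching $\epsilon_i$. On $\mathcal D$, every positive sign has this property. Therefore
$$\frac r4\big(\mathbb P(\mathcal D)-e^{-r/8}\big)\le\mathbb E\Big[1_{\mathcal A}\sum_i\epsilon_i\Big]\le\mathbb P(\mathcal A)\sqrt{2r\log(1/\mathbb P(\mathcal A))}.$$
The left inequality uses Hoeffding's bound for the number of positive signs. The right one follows by optimising over $\theta$ in $\exp(\theta\,\mathbb E[\sum_i\epsilon_i\mid\mathcal A])\le e^{r\theta^2/2}/\mathbb P(\mathcal A)$. Averaging, and using the concavity of $\gamma$, we obtain for all $y$
$$\mathbb P(y-\lambda<X\le y\mid\Omega)\le\frac{8\gamma(\mathbb P(X>y-\lambda\mid\Omega))}{\sqrt K}+3e^{-K/16}.\tag{5.3}$$

For $i\in\mathbb Z$ let $\beta_i=\mathbb P(X>x-i\lambda\mid\Omega)$ and $\bar\beta_i=\max(\beta_i,e^{-K^{1/5}})$. For large $K$, (5.3) gives
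$$\bar\beta_i-\bar\beta_{i-1}\le\beta_i-\beta_{i-1}\le9\gamma(\bar\beta_i)/\sqrt K\le13K^{-2/5}\bar\beta_i.$$
Thus $\bar\beta_i\le C\bar\beta_0$ for all $i\le K^{2/5}$, and so $\beta_i-\beta_{i-1}\le C\gamma(\bar\beta_0)/\sqrt K$ for these $i$. Sum these bounds against the maxima of $w((\cdot-x)/(\rho\lambda))$ on the corresponding intervals, which are summable. On the remaining half-line this function is at most $e^{-c_\rho K^{1/5}}$. Since $\gamma(\bar\beta_0)\le\gamma(\beta_0)+\gamma(e^{-K^{1/5}})$, the claim follows. ∎

*Proof of Lemma 5.5.* We reveal parts of the path in $d$ rounds. A *history* of depth $j$ is a sequence $h=(H_1,\dots,H_j)$ of edge sets. For $i\le j$ it carries an edge set $E_i$, a scale $\lambda_i$ and an additive functional $M_i$, which depend only on $H_1,\dots,H_{i-1}$. Its *cell* is
$$\Omega_h=\{\omega:\omega\cap E_i=H_i\text{ for all }i\le j\}.$$
We keep only histories with non-empty cells. Cells of equal depth are disjoint. With $H_h=\bigcup_iH_i$ and $S_h=(\bigcup_iE_i)\setminus H_h$, they have the form stated in the lemma. Put
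$$\mathbb P_h=\mathbb P(\,\cdot\mid H_h\subset\omega),\qquad W_i=N_{E_i}+|M_i|/\lambda_i,\qquad\theta_j=2^{-j-1}c_0.$$

The edges of $H_h$ cut the time axis into at most $\#H_h+1$ intervals, whose end nodes are determined by $h$. Some of those with positive length are declared *active*. We maintain three properties at depth $j$.

- **(I)** Each layer of an active interval has at most $d-j$ *admissible* nodes. Paths in $\Omega_h$ visit only admissible nodes there.
- **(II)** On $\Omega_h$, the functional $X$ is the sum of a constant, of $M_1+\dots+M_j$, and of its own part on the active intervals.
- **(III)** For an integer $A_j$ depending only on $d$, we have $\#H_h\le A_jK$ and
$$\Psi_j:=\sum_{h\text{ of depth }j}\mathbb E\big[1_{\{H_h\subset\omega\}}e^{\theta_j(W_1+\dots+W_j)}\big]\le e^{A_jK}.$$

At depth $0$, the interval $[0,n]$ is active, all nodes are admissible, and $A_0=0$. We now pass from depth $j<d$ to depth $j+1$.

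*Step 1: unlikely cells.* Discard $h$ if $\mathbb P_h(\Omega_h)<e^{-(A_j+1)K}$. By (III),
$$\sum_h\mathbb P(H_h\subset\omega)\le\Psi_j\le e^{A_jK}.\tag{5.4}$$
So the discarded cells have total probability at most $e^{-K}$. With $m=16(A_j+3)K$, every remaining history satisfies $\mathbb P_h(\Omega_h)\ge e^{2K-m/16}$.

*Step 2: the scale.* Fix a remaining history. Let $S$ consist of $S_h$ and of all edges in active intervals that start at a node which is not admissible. Under $\mathbb P_h$, the event $\{N_S=0\}$ equals $\Omega_h$. Tightness now refers to the chain $\mathbb P_h$ and this set $S$.

Given $\lambda\ge0$, scan each active interval from left to right. From the current layer $a$, find the first $b$ in the interval for which $[a,b]$ is not $\lambda$-tight. Call the tight interval $[a,b-1]$ a *window* and the step from $b-1$ to $b$ a *separator*, and continue from $b$. If there is no such $b$, the rest of the active interval is a last window. Windows may have length zero.

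Let $\lambda_{j+1}$ be the least $\lambda\geq0$ for which the scan produces fewer than $m$ separators in total. Such values exist by the first assertion of Lemma 5.4. There is a least one because the chain is finite, so that the scan is a right-continuous step function of $\lambda$. If $\lambda_{j+1}>0$, Lemma 5.4 applies at $\lambda_{j+1}/2$ and gives, after adjusting the constants,
$$\mathbb E\Big[w\Big(\frac{X-x}{\rho\lambda_{j+1}}\Big)\,\Big|\,\Omega_h\Big]\le C_\rho\Big(\frac{\gamma(\mathbb P(X>x\mid\Omega_h))}{\sqrt K}+e^{-c_\rho K^{1/5}}\Big).\tag{5.5}$$

*Step 3: the next round.* Apply Lemma 5.3 to each window of the scan at $\lambda_{j+1}$. Let $M_{j+1}$ be the sum of the resulting functionals. Let $E_{j+1}$ consist of the resulting edge sets and all edges in separator steps. There are fewer than $m$ separators and at most $m+A_jK\le2m$ windows. Lemma 5.3(3) and the Markov property yield
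$$\mathbb E_he^{c_0W_{j+1}}\le e^{3m}.\tag{5.6}$$
Extend $h$ by every $H_{j+1}\subset E_{j+1}$ that gives a non-empty cell and has at most $p:=4m/c_0$ elements. By (5.4) and (5.6), the paths lost through this size restriction have total probability at most $e^{A_jK-m}\le e^{-K}$.

*Step 4: properties (I) and (II).* The set $H_{j+1}$ contains one edge from each separator step. It therefore cuts the active intervals into pieces that lie within single windows and have known end nodes. On the new cell these pieces contain no edge of $E_{j+1}$, so each has a single, known colour.

Declare the blue pieces of positive length active. In them, call a node admissible if it is blue and was admissible before. Property (II) follows from Lemma 5.3(2). Blue pieces do not reach the last layer of their window. Every earlier layer has a red node with an outgoing edge outside $S$, and this node was admissible by the definition of $S$. So each layer of a blue piece loses an admissible node, which proves (I).

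*Step 5: property (III).* Write $\theta=\theta_{j+1}$. A set of size $N$ has at most $\theta^{-p}(1+\theta)^N\le\theta^{-p}e^{\theta N}$ subsets of size at most $p$. Summing over $H_{j+1}$ first gives
$$\Psi_{j+1}\le\theta^{-p}\sum_h\mathbb E\big[1_{\{H_h\subset\omega\}}e^{\theta(W_1+\dots+W_j)}e^{2\theta W_{j+1}}\big],$$
where $h$ runs over the remaining histories of depth $j$. Apply the Cauchy–Schwarz inequality jointly to the sum and the expectation. Since $2\theta=\theta_j$ and $4\theta\le c_0$, the bounds (5.4) and (5.6) give
$$\Psi_{j+1}\le\theta^{-p}\,\Psi_j^{1/2}\,(\Psi_je^{3m})^{1/2}.$$
Both $m/K$ and $p/K$ depend only on $d$ and $j$, so (III) holds with a suitable $A_{j+1}$.

*Step 6: conclusion.* At depth $d$ there are no admissible nodes. Since the cells are non-empty, there are no active intervals. Put $\ell_h=\max_i\lambda_i$ and $V_h=(M_1+\dots+M_d)/\ell_h$. Property 1 is then (II), and property 2 follows from Steps 1 and 3. Property 3 follows from (III), with $A=A_d$ and $c_*=\theta_d$, because $N_{S_h}+|V_h|\le\sum_iW_i$.

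For property 4, bound $w((X-x)/(\rho\ell_h))$ by the sum of $w((X-x)/(\rho\lambda_i))$ over those $i$ with $\lambda_i>0$. For each $i$, multiply (5.5) by $\mathbb P(\Omega_h)$ and sum over the relevant cells of depth $i-1$. These cells are disjoint, so concavity and monotonicity of $\gamma$ give
$$\sum_h\mathbb P(\Omega_h)\,\gamma(\mathbb P(X>x\mid\Omega_h))\le\gamma(\mathbb P(X>x)).$$
This proves property 4. ∎

*Proof of Theorem 5.1.* By enlarging $C_d$ we may assume that $k$ is large.

*Reduction to discrete time.* Inequality (5.1) is preserved when $X$ and $X'$ are replaced by limits in distribution. This holds first at common continuity points, and then everywhere by right-continuity.

For each of the two processes, consider the finite measure $\mathbb E[(1+\#J)^{-1}\sum_{u\in J}\delta_u]$, where $J$ is its set of jump times. Approximate $b_{ij}$ by continuous functions almost everywhere with respect to the sum of these measures. The liabilities then converge almost surely. For continuous $b_{ij}$ and grids $s=t_0<\dots<t_n=T$ whose mesh tends to zero, the sums
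$$\sum_l\Big(B_{Z(t_{l-1})}\big((t_{l-1},t_l]\big)+b_{Z(t_{l-1})Z(t_l)}(t_l)\Big),\qquad b_{ii}:=0,$$
converge pathwise to $X$, and likewise for $Z'$.

After adding a first and a last layer with one node each, we may therefore assume that $X$ is an additive functional of a chain $\mathbb P$. The law $\mathbb P'$ of the second process lives on the same paths, because $k\ge2$. The two laws give the same expectation to every polynomial of degree at most $k/2$ in the edge indicators.

*Smoothing on the cells.* Apply Lemma 5.5 with $K$ to be chosen below. Take $G_\pm$ from Lemma A.3 and put $\rho=8/c_*$. If $\ell_h>0$, define
$$F_h^\pm(y)=G_\pm\Big(\frac{a_h-x+\ell_hy}{\rho\ell_h}\Big).$$
If $\ell_h=0$, let $F_h^\pm$ be the constant $1_{\{a_h>x\}}$. In both cases the $i$-th derivative is bounded by $C(c_*/2)^i$ for all $i\ge0$. Set
$$\Gamma_1=\sum_h1_{\Omega_h}F_h^-(V_h),\qquad\Gamma_2=\sum_h1_{\Omega_h}\big(1-F_h^+(V_h)\big).$$
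On every path, $\Gamma_1\le1_{\{X>x\}}$ and $\Gamma_2\le1_{\{X\le x\}}$. Properties 2 and 4 of Lemma 5.5 show that
$$\mathbb E\Gamma_1\ge\alpha-\delta,\qquad\mathbb E\Gamma_2\ge1-\alpha-\delta,\qquad\delta=C\Big(\frac{\gamma(\alpha)}{\sqrt K}+e^{-cK^{1/5}}\Big).$$

*Change of law.* Let $r=2\lceil(A+1)K/c_*\rceil$. Choose $K$ maximal subject to $AK+3r+1\le k/2$, so that $K\ge ck$. Restrict $\mathbb P$ and $\mathbb P'$ to $\{H_h\subset\omega\}$ and take their images under $(N_{S_h},V_h)$. These two measures have equal moments up to total degree $3r+1$. Lemma A.2 and property 3 of Lemma 5.5 give
$$|\mathbb E'\Gamma_i-\mathbb E\Gamma_i|\le Ce^{-c_*r/2}e^{AK}\le Ce^{-K},\qquad i=1,2.$$
Hence $\mathbb P'(X>x)\ge\alpha-\delta-Ce^{-K}$ and $\mathbb P'(X\le x)\ge1-\alpha-\delta-Ce^{-K}$. Since $K\ge ck$, this proves (5.1). ∎

## 6. Actuarial consequences

The function $\varepsilon_k$ is increasing. So in the setting of Theorem 5.1, a capital that is exceeded with probability at most $\alpha$ in the Markov model is in truth exceeded with probability at most $\alpha+\varepsilon_k(\alpha)$. For $\alpha\ge\exp(-k^{1/7})$, the relative error is at most $C\sqrt{\log(e/\alpha)/k}$.

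The scaled payments of the free policy option in [2, 3] are not of the form (2.1), because they depend on the exercise time. The next result covers them, and it also allows the dynamics to depend on that time.

**Theorem 6.1.** *Let $\mathcal Z_1\subset\mathcal Z$ be a set that neither process can leave, and let $\tau$ be the time at which it is entered. Suppose that $Z$ is Markov conditionally on $\tau$. Let the liability have the form (2.1), with $B_i$ and $b_{ij}$ depending measurably on the entry time. If $Z'$ agrees with $Z$ to order $k+1$, then (5.1) holds.*

Theorem 5.1 also yields bounds that remain valid when the true tables are not those of a Markov process.

**Theorem 6.2.**

1. *Let $Z$ be Markov with jumps confined to a fixed finite grid, let $X$ be a canonical liability, and put $\alpha=\mathbb P(X>x)$. There are linear combinations $Y^\pm$ of products of at most $k$ state indicators such that*
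$$Y^-\le1_{\{X>x\}}\le Y^+\ \text{ on all paths on the grid},\qquad\mathbb E[Y^+-Y^-]\le2\varepsilon_k(\alpha).$$
2. *In continuous time, suppose that the law of $Z$ has a density bounded by $D$ with respect to some Markov law on $\mathcal Z$. If $Z'$ agrees with $Z$ to order $k$, then every canonical liability satisfies*
$$\sup_x|\mathbb P(X'\le x)-\mathbb P(X\le x)|\le CD/\sqrt k.$$

In part 1, the $k$-variate table of any process on the grid determines its expectations of $Y^\pm$, and these enclose its probability of a loss exceeding $x$.

*Proof of Theorem 6.1.* We have $\{\tau\le t\}=\{Z(t)\in\mathcal Z_1\}$. Hence the entry time and any $k$ states have the same joint law under both processes. For almost every value of the entry time, the regular conditional laws therefore agree to order $k$. This holds first on a countable dense set of times containing $T$, and then everywhere by right-continuity. Apply Theorem 5.1 conditionally, integrate, and use the concavity of $\gamma$. ∎

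*Proof of Theorem 6.2.* Part 1 is the duality argument of Bazzi [4]. Maximising the probability of $\{X>x\}$ over all laws on the grid that agree with $Z$ to order $k$ is a feasible, bounded, finite linear programme. Its dual minimises $\mathbb EY^+$ over majorants of the stated form. By Theorem 5.1 the common value is at most $\alpha+\varepsilon_k(\alpha)$. The minorant is obtained in the same way.

For part 2, reduce to a grid as in the proof of Theorem 5.1; this preserves the density bound. Take $Y^\pm$ for the dominating Markov law. Both $\mathbb P(X>x)$ and $\mathbb P(X'>x)$ lie between the expectations of $Y^-$ and $Y^+$ under the law of $Z$. Since $Y^+-Y^-\ge0$, these expectations differ by at most $2D\varepsilon_k(1)$. ∎

## 7. Examples

Both examples have two states, $0$ and $1$. The state is constant during each of $n$ periods, and the contract pays one unit for every period spent in state $1$.

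**Example 7.1 (the order is optimal).** Let $n=k+1$. Under $Z$, let the states be independent fair bits. Under $Z'$, let them be uniform among the sequences with an even sum. The two processes agree to order $k$, and for $j=0,\dots,k$,
$$|\mathbb P(X'>j)-\mathbb P(X>j)|=2^{-n}\Big|\sum_{i\le j}(-1)^i\binom ni\Big|=2^{-k-1}\binom kj.$$
Choose $j=j(k)$ such that $\mathbb P(X>j)\to\alpha\in(0,1/2]$. By the de Moivre–Laplace theorem, $\sqrt k$ times this error tends to the standard normal density at its $\alpha$-quantile. That value lies between two absolute multiples of $\gamma(\alpha)$. So the first term in (5.1) has the right order in both $k$ and $\alpha$.

The example also shows that some restriction on the contract is needed. A unit payment made when $X$ is odd has expectation $1/2$ in one model and $0$ in the other.

**Example 7.2 (the Markov hypothesis cannot be dropped).** Choose distinct $p_0,\dots,p_{k+1}\in(0,1)$. The signed measure with masses $\prod_{l\ne i}(p_i-p_l)^{-1}$ at the points $p_i$ annihilates all polynomials of degree at most $k$. Its normalised positive and negative parts are therefore two laws with the same first $k$ moments. Draw a frailty $p$ from either law, and let the states be independent Bernoulli($p$) variables given $p$. The two resulting processes agree to order $k$ for every $n$.

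As $p_1\to p_0$, the masses at $p_0$ and $p_1$ diverge with opposite signs, while the others stay bounded. So one law concentrates on $p_0$ and the other on $p_1$. Fix $p_1$ close to $p_0$ and let $n$ grow. By the law of large numbers, the supremum distance between the two loss distribution functions comes arbitrarily close to $1$.

## 8. Concluding remarks

For a finite-state Markov model, agreement of the transition probabilities to order $O(\varepsilon^{-2})$ certifies the loss distribution of every canonical contract up to $\varepsilon$. This order cannot be lowered, and it does not grow with the horizon or the jump intensity. For unrestricted frailty models, no finite order gives a uniform guarantee.

Several questions remain. We do not know the true dependence of $C_d$ on $d$. We also do not know whether the theorem extends to all cash flows with a two-dimensional canonical representation, or to models with a bounded number of hidden states when only the observable states are tabulated. Finally, the tables are treated as exact here, and the effect of estimating them as in [2] is not addressed.

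## A. Appendix

For a finite real sequence $u$, let $\operatorname{osc}_\eta(u)$ be the largest number of time intervals $[a,b]$ with disjoint interiors and $|u_b-u_a|\ge\eta$. The first lemma is a pathwise form of Sonin's barrier theorem [15].

**Lemma A.1.** *Let $I$ be a bounded open interval. For $t$ in a finite integer interval, let $\mathcal U_t\subset\mathbb R$ have at most $r$ points in $I$. Put $\eta=|I|/(3^r(r+1)!)$. Then there are $y_t\in I$ such that, for every sequence $u_t\in\mathcal U_t$, the indicator $1_{\{u_t<y_t\}}$ changes at most $(r+1)\operatorname{osc}_\eta(u)$ times.*

*Proof.* We use induction on $r$. For $r=0$ take a constant threshold. Every change is then a jump across $I$.

Let $r\ge1$ and $\delta=|I|/(3(r+1))\geq\eta$. At the initial time $t_0$, one of $r+1$ disjoint open subintervals of $I$ of length $3\delta$ contains no point of $\mathcal U_{t_0}$. Let $J$ be its open middle third. Then $J$ has distance at least $\delta$ from $\mathcal U_{t_0}$ and from the complement of $I$.

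Let $t_1>t_0$ be the first time, if any, at which $J$ contains $r$ points of $\mathcal U_{t_1}$. Before $t_1$, choose the thresholds in $J$ by the induction hypothesis for $r-1$, which has the same value of $\eta$. At $t_1$ start afresh, and continue in this way. By induction, the changes other than those at the restart times number at most $r\operatorname{osc}_\eta(u)$ in total.

Consider a change between $t_1-1$ and $t_1$. If $u_{t_1}\in J$, then $|u_{t_1}-u_{t_0}|\ge\delta$. Otherwise $u_{t_1}\notin I$, because all points of $\mathcal U_{t_1}\cap I$ lie in $J$. The change then forces $y_{t_1-1}\in J$ to lie between $u_{t_1-1}$ and $u_{t_1}$, so that $|u_{t_1}-u_{t_1-1}|\ge\delta$. In both cases $[t_0,t_1]$ contains an oscillation of size at least $\eta$. The same holds at later restarts, so the restarts contribute at most $\operatorname{osc}_\eta(u)$ changes. ∎

**Lemma A.2.** *Let $\theta\in(0,1]$ and let $r\geq2$ be even. Let $\nu,\nu'$ be finitely supported positive measures on $\mathbb N_0\times\mathbb R$ with equal moments up to total degree $3r+1$. If a smooth function $F$ satisfies $|F^{(i)}|\le(\theta/2)^i$ for all $i\ge0$, then*
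$$\Big|\int1_{\{n=0\}}F(y)\,\mathrm d(\nu-\nu')\Big|\le C_\theta\,e^{-\theta r/2}\int e^{\theta(n+|y|)}\,\mathrm d\nu.$$

*Proof.* Put $R=e^{\theta/3}$ and $\phi(\zeta)=(1+R\zeta)/(1+\zeta/R)$. Then $\phi(0)=1$, $\phi(-1/R)=0$, and $|\phi|=R$ on the unit circle. Write
$$\phi(\zeta)^n=\sum_{j\ge0}a_j(n)\zeta^j.$$
Expanding $\exp(n\log\phi)$ near zero shows that $a_j$ is a polynomial of degree at most $j$. Cauchy's estimate gives $|a_j(n)|\le R^n$. The polynomial $q(n)=\sum_{j\le r}a_j(n)(-1/R)^j$ satisfies $q(0)=1$. For $n\ge1$ the full series vanishes at $-1/R$, so
$$|q(n)|\le R^{n-r}/(R-1).$$

Let $p$ be the Taylor polynomial of $F$ at $0$ of degree $r-1$, and put $u(y)=(\theta y/2)^r/r!$. Then $|F-p|\le u\le2^{-r}e^{\theta|y|}$. Considering $n=0$ and $n\ge1$ separately gives
$$\big|1_{\{n=0\}}F(y)-q(n)^2p(y)\big|\le u(y)+nq(n)^2\big(1+u(y)\big)=:\Pi(n,y).$$
Both $q^2p$ and $\Pi$ are polynomials of degree at most $3r+1$. So the quantity to be estimated is at most $2\int\Pi\,\mathrm d\nu$. The bounds on $q$ and $u$ give $\Pi\le C_\theta e^{-\theta r/2}e^{\theta(n+|y|)}$. ∎

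**Lemma A.3.** *There are smooth functions $G_-\le1_{(0,\infty)}\le G_+$ and an absolute constant $C$ such that $G_+-G_-\le Cw$ and $|G_\pm^{(i)}|\le C4^i$ for all $i\ge0$.*

*Proof.* We use a classical product construction. Let $\psi$ be the probability density proportional to
$$\prod_{j\ge1}\Big(\frac{\sin(y/j^2)}{y/j^2}\Big)^2.$$
Its Fourier transform is supported in $[-\pi^2/3,\pi^2/3]\subset[-4,4]$, so $|\psi^{(i)}|\le C4^i$. Each factor with $j^2\le|y|/e$ is at most $e^{-2}$. Hence $\psi(y)\le C\exp(-2\sqrt{|y|/e})$, and therefore $\int\psi/w<\infty$.

It follows that the distribution function $\Phi$ of $\psi$ satisfies $|\Phi-1_{(0,\infty)}|\le Cw$. Since $w(y)w(u)\le w(y-u)\le w(y)/w(u)$, the convolution $\psi*w$ lies between two positive multiples of $w$. For a sufficiently large constant $C'$, the functions $G_\pm=\Phi\pm C'\,\psi*w$ have all the required properties. ∎
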